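# THREE BLOCKS SUFFICE: WHAT A TRAINING AUDIT CAN CERTIFY AS THE TASK GROWS LONGER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Can lengthening a task make a training decision easier to certify, and can it make the decision arbitrarily uncertain? For progress tasks with fixed constraints on each stage and rates bounded away from zero, both answers are no. The reason is an exact identity: repeating a uniformly chosen stage and granting one more step preserves the expected value of every policy. More strongly, at each finite horizon, the joint values of all policies are an average of deterministic motions through one shared random landscape. The optimal all-horizon certificate for a linear comparison of $n$ policies is therefore determined by landscapes with $n$ constant blocks. This allows state-dependent and harmful training effects. For the two-source decision of EnvAudit, we obtain necessary and sufficient completion thresholds in closed form under a range constraint. The ambiguous intervals are nested in the horizon $H$ and approach these thresholds at rate $\Theta(H^{-1/2})$, whatever fixed positive variation bound is supplied. When variation shrinks with the horizon, the representation gives a curvature certificate with an optimal leading constant. On EnvAudit's example, with no added information, it reduces the unresolved interval from $[0.759,0.835]$ at horizon 16 to $[0.783,0.815]$ at every horizon.

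## 1 INTRODUCTION

EnvAudit (Anonymous, 2027) compares two synthetic training sources before either is used. Its target is a progress task with $H$ steps. The base policy leaves stage $i$ with an unknown probability $b_i$, and training on source $a$ raises that probability by $m_a$. If training completes with probability $q_a$ and then improves normalized progress by $g_a$, its complete utility is $q_ag_a$. The decision turns on whether $q_A/q_B$ exceeds the break-even ratio $r_*=g_B/g_A$.

From a variation bound $|b_{i+1}-b_i|\le\kappa$, EnvAudit encloses $r_*$ in an interval. It also exhibits two three-step targets that disagree at one completion ratio. For fixed $\kappa>0$, however, its enclosure expands to $(0,1)$ exponentially fast in $H$. That loss could belong to the tasks or to the proof.

**The question and its difficulty.** *If the information about individual stages is held fixed, how does the set of certifiable decisions depend on the number of stages?* Each policy value is a polynomial in $H$ unknown rates. A ranking is a signed combination of such polynomials at the same point. Moreover, a short task has no evident embedding in a longer one, because an additional step helps different policies by different amounts.

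**Main contribution.** We show that the certifiable decisions decrease monotonically with the horizon, and we identify their limit. The argument has three steps.

1. Every finite task is exactly a mixture of deterministic flows, with one mixing law for all policies. It is also an average of $H$ tasks of horizon $H+1$ (Theorem 1).
2. Worst-case comparisons of $n$ policies increase with $H$ to the worst case over $n$-block flows (Theorem 2). For ordered policies, a recursion over the *policies* computes this value (Proposition 3).
3. For a base policy and two sources, a three-block valley and a three-block peak give the exact all-horizon thresholds (Theorem 4).

The representation also bounds the curvature of the gain as a function of the training shift (Theorem 5). This treats the regime $\kappa\asymp1/H$ of EnvAudit's example.

**What the result adds.** An unresolved ratio in Theorem 4 is a true information limit: compatible targets give opposite rankings at all large horizons. A range constraint alone can certify EnvAudit's budget reversal, with stages in arbitrary order. Theorems 1 and 2 also apply to sources that improve different stages.

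## 2 RELATED WORK

**Static training audits: the closest result.** The progress task, complete utility, and break-even ratio come from EnvAudit. Its Corollary 3 gives sufficient thresholds through a step-by-step coupling, in the style of relational verification (Avanzini et al., 2024). Its Proposition 5 uses a valley and a peak at $H=3$. We prove that these shapes, with suitable block lengths, are extremal over all horizons.

**Policy comparison in a shared uncertain model.** Petrik et al. (2016) formulate robust baseline regret and study its hardness. Engelen et al. (2026) prove that comparing two policies is coNP-hard under rectangular uncertainty. They also show that extreme kernels can be suboptimal when a shared uncertain choice lies on a cycle. In a progress task every stage is shared and has a self-loop. Our results solve the all-horizon comparison problem for this structured family.

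**Birth chains and simplex volumes.** The law of a single discrete birth chain is known explicitly (Sen and Balakrishnan, 1999; van Mechelen, 2023). So is the volume cut from a simplex by a half-space (Dempster and Kleyle, 1968; Varsi, 1973). Equation (5) below equates these classical quantities, and we do not claim it as new. The additional content is a representation shared by all policies and its extremal consequences.

**Fluid limits and urns.** Deterministic limits of Markov chains are standard (Kurtz, 1970). A limit theorem alone gives no one-sided bound at finite $H$, whereas our representation has no error term. The duplication identity uses the familiar Dirichlet property behind Pólya's urn (Blackwell and MacQueen, 1973). It resembles degree elevation for Bernstein polynomials (Farouki, 2012).

## 3 COMPLETE UTILITY AND STAGEWISE INFORMATION

Fix $n$ policies. A *stage type* is a vector $p=(p^1,\dots,p^n)$ of forward probabilities. A *world* of horizon $H$ is a sequence of types $\omega=(p_0,\dots,p_{H-1})$. Under policy $a$, progress $X^a_t$ starts at zero. From $i$ it moves to $i+1$ with probability $p_i^a$ and otherwise stays at $i$. The value is

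$$J^a(\omega)=\mathbb E X_H^a/H,\qquad J=(J^1,\dots,J^n).$$

**The information contract.** The auditor knows that every type lies in a nonempty compact set $K\subset[p_{\min},1]^n$, where $p_{\min}>0$. The auditor also knows that $\|p_{i+1}-p_i\|_\infty\le\kappa$, where $0<\kappa\le1$. The choice $\kappa=1$ imposes no restriction. When $\kappa<1$ we assume that $K$ is convex. Write $\Omega_H$ for the set of compatible worlds.

As in EnvAudit, completion probabilities are the same in every world, and noncompletion returns the base policy. Each complete utility $q_a(J^a-J^{\rm base})$ is then linear in $J$, and so is each difference of utilities. The best valid upper certificate for a comparison $w\in\mathbb R^n$ is

$$M_H(w)=\max_{\omega\in\Omega_H}w\cdot J(\omega).$$

**Deterministic flows.** A *flow* divides $[0,1]$ into finitely many consecutive intervals, called blocks, and gives each a type in $K$. No variation bound is imposed on flows. Let $p(z)$ be the type at position $z$. Policy $a$ travels at speed $p^a(z)$ for one unit of time, so its endpoint $x^a\in(0,1]$ solves

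$$\int_0^{x^a}\frac{dz}{p^a(z)}=1. \tag{1}$$

Travel time has slope at least one. Hence, if the types of two flows differ on a set of length $\nu$, their endpoints satisfy

$$\|x-\tilde x\|_\infty\le\nu/p_{\min}. \tag{2}$$

## 4 AN EXACT CERTIFICATE OVER ALL HORIZONS

### 4.1 Every finite task is a mixture of flows

Given $\omega$, cut $[0,1]$ at $H-1$ independent uniform points. Call the resulting intervals $I_0,\dots,I_{H-1}$, and give $I_i$ the type $p_i$. This is the *random flow of $\omega$*. Its block lengths $L_0,\dots,L_{H-1}$ have the Dirichlet$(1,\dots,1)$ law.

**Theorem 1 (Flow representation and duplication).** *For every world, every policy $a$, and $0\le i<H$, the endpoints of the random flow satisfy*

$$\mathbb P(X_H^a>i)=H\,\mathbb E\,\bigl|I_i\cap[0,x^a]\bigr|,\qquad J(\omega)=\mathbb E x. \tag{3}$$

*If $\omega^{(k)}=(p_0,\dots,p_k,p_k,\dots,p_{H-1})$ is the world of horizon $H+1$ with stage $k$ repeated, then*

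$$J(\omega)=\frac1H\sum_{k=0}^{H-1}J(\omega^{(k)}). \tag{4}$$

**Proof.** Fix a policy and omit its superscript. Let $\xi_0,\dots,\xi_H$ be independent unit exponentials. The numbers of failed attempts at the stages are independent and geometric. At stage $j$, this number has the law of a Poisson variable with random mean $\xi_j(1/p_j-1)$.

The event $X_H>i$ means that stages $0,\dots,i$ produce at most $H-i-1$ failures. A Poisson variable of mean $\Lambda$ is at most $H-i-1$ with probability $\mathbb P(\Lambda\le\xi_{i+1}+\dots+\xi_H)$. Therefore

$$\mathbb P(X_H>i)=\mathbb P\Bigl(\sum_{j\le i}\frac{\xi_j}{p_j}\le\sum_{j=0}^H\xi_j\Bigr). \tag{5}$$

After division by their sum, the $\xi_j$ are distributed as the spacings of $H$ independent uniform points $U_1,\dots,U_H$. Thus (5) is the probability that a traveler with speed $p_j$ on spacing $j$ reaches the $(i+1)$st smallest point by time one. By exchangeability, it equals $H$ times the probability that $U_H$ has this rank and is reached.

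Build the random flow from $U_1,\dots,U_{H-1}$. The point $U_H$ has rank $i+1$ exactly when $U_H\in I_i$. To its left, the traveler's speeds agree with those of the flow, so it is reached exactly when $U_H\le x$. Since $U_H$ is uniform and independent of the flow, the first identity in (3) follows. Summing over $i$ gives the second.

In the random flow of $\omega^{(k)}$, merge the two copies of block $k$. The merged lengths are Dirichlet with parameter $2$ in position $k$ and $1$ elsewhere. This law has density $HL_k$ relative to Dirichlet$(1,\dots,1)$. Hence $J(\omega^{(k)})=\mathbb E[HL_kx]$. Averaging over $k$ proves (4), because $\sum_kL_k=1$. ∎

For example, the one-policy world $(p,p+\alpha)$ has value $p+\alpha p/2$. Its two duplications have values $p+\alpha p^2/3$ and $p+\alpha p-\alpha p^2/3$, whose mean is $p+\alpha p/2$.

### 4.2 One block per policy

Let $M_\infty(w)$ be the maximum of $w\cdot x$ over flows with at most $n$ blocks. It exists by compactness and continuity, and it does not depend on $\kappa$.

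**Theorem 2 (Monotonicity and the optimal all-horizon certificate).** *For every $w$ and $H\ge1$,*

$$M_H(w)\le M_{H+1}(w)\le M_\infty(w)\le M_H(w)+\frac{n\|w\|_1}{p_{\min}}\Bigl(\frac2{\sqrt H}+\frac1{\kappa H}\Bigr). \tag{6}$$

*In particular, an inequality $w\cdot J\le\gamma$ holds in every compatible world of every horizon if and only if $w\cdot x\le\gamma$ holds in every flow with at most $n$ blocks.*

**Proof.** Duplication preserves membership in $K$ and the variation bound. Thus (4) gives the first inequality.

For the second, (3) shows that it suffices to bound $w\cdot x$ for an arbitrary flow. Label the policies so that $0=x^0\le x^1\le\dots\le x^n$. Let $y_{k,i}$ be the length of the part of block $i$ inside $[x^{k-1},x^k]$. Then

$$y\ge0,\qquad \sum_{k\le a}\sum_i\frac{y_{k,i}}{p_i^a}=1\quad(1\le a\le n), \tag{7}$$

and $x^a=\sum_{k\le a}\sum_i y_{k,i}$.

Conversely, take any solution of (7). Place blocks of length $y_{k,i}$ and type $p_i$ in increasing order of $k$. Their total length is at most one by the last equation, so the last nonempty block can be extended to position one. By (1), this flow has endpoints given by the same linear formula.

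The solutions of (7) form a bounded polytope defined by nonnegativity and $n$ equations. The linear function $w\cdot x$ is maximized at a vertex, and a vertex has at most $n$ nonzero coordinates. Hence $w\cdot x\le M_\infty(w)$.

For the last inequality, take a flow with at most $n$ blocks, closed on the left, and with breakpoints $z_j$. Give stage $i$ the type found at $i/H$. In the random flow of this world, breakpoint $j$ moves to

$$\tilde z_j=L_0+\dots+L_{\lceil Hz_j\rceil-1}.$$

Its mean is within $1/H$ of $z_j$, and its variance is at most $1/(4H)$. The two flows therefore differ on a set of expected length at most $\sum_j\mathbb E|\tilde z_j-z_j|\le2n/\sqrt H$.

If $\kappa<1$, replace each jump by steps of size at most $\kappa$, moving as fast as allowed along the segment toward the currently prescribed type. Convexity keeps the types in $K$. At most $1/\kappa$ stages change per breakpoint, and each has expected length $1/H$. Equations (2) and (3) now give a compatible world with

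$$\|J-x\|_\infty\le\frac n{p_{\min}}\Bigl(\frac2{\sqrt H}+\frac1{\kappa H}\Bigr). \tag{8}$$

Apply this to a maximizing flow. ∎

**Verification cost.** If $K$ is finite, let $i$ range over $K$ in (7). Then $M_\infty(w)$ is the largest value of $n!$ linear programs, one for each order of the endpoints, with infeasible programs omitted. Comparing two arbitrary sources with base fallback takes six programs with three equations each. The horizon does not appear.

### 4.3 Backward induction over policies

**Proposition 3 (Ordered policies).** *Suppose $p^1\le\dots\le p^n$ throughout $K$. Put $W_k=\sum_{a\ge k}w_a$ and define, for $k=n,\dots,1$,*

$$\mu_k=\max_{p\in K}\;p^k\Bigl(W_k-\sum_{a>k}\frac{\mu_a}{p^a}\Bigr). \tag{9}$$

*Then $M_\infty(w)=\sum_k\mu_k$. An optimal flow uses a maximizer for $\mu_k$ as the type of its $k$th block.*

**Proof.** The slack $s_k(p)=\sum_{a\ge k}\mu_a/p^a-W_k$ is nonnegative on $K$, and it vanishes exactly at the maximizers in (9). The endpoints of every flow are ordered. Multiplying (1) by $\mu_a$ and summing gives

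$$\sum_k\mu_k-w\cdot x=\sum_k\int_{x^{k-1}}^{x^k}s_k(p(z))\,dz\ge0. \tag{10}$$

For equality, start block $k$ at $x^{k-1}$, give it a maximizing type, and end it where policy $k$ runs out of time. This is possible because policy $k$ reaches $x^{k-1}$ no later than policy $k-1$. Extend the last block to position one. ∎

**The number of blocks is optimal.** Let $K=\{p,\tilde p\}$, where both types have strictly increasing coordinates and $p^k<\tilde p^k$ for every $k$. Choose $W_n,\dots,W_1$ successively, with alternating signs and sufficiently large magnitudes. The maximizers in (9) are then unique and alternate between the two types. All intervals in (10) have positive length, so every optimal flow has at least $n$ blocks.

## 5 FROM FLOWS TO BUDGETED DECISIONS

We now use EnvAudit's policy interface. The base, source B, and source A have forward rates $b_i$, $b_i+m_B$, and $b_i+m_A$, where $0<m_B<m_A$. In its notation, $m_a=\eta d_a$. Write $J(m)$ for the value under shift $m$, and put $g_a=J(m_a)-J(0)$. Equation (3) gives $0<g_B<g_A$. For $q_B>0$ and $r=q_A/q_B$, the difference of complete utilities is

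$$V_A-V_B=q_B(rg_A-g_B).$$

### 5.1 Necessary and sufficient completion thresholds

Suppose the contract is $b_i\in[\ell,u]$ and $|b_{i+1}-b_i|\le\kappa$, with $0<\ell<u\le1-m_A$. Let $\mathcal R_H$ be the set of ratios $g_B/g_A$ over compatible worlds. Define

$$\begin{aligned}\Psi(y,z)&=\frac{m_A(y+m_B)}{m_B(z+m_B)}-\frac{y+m_A}{z+m_A}\\&=\frac{m_A-m_B}{m_B}\cdot\frac{y(z+m_A+m_B)+m_Am_B}{z(z+m_A+m_B)+m_Am_B},\end{aligned}$$

$$r_-=\frac1{1+\Psi(u,\ell)},\qquad r_+=\frac1{1+\Psi(\ell,u)}. \tag{11}$$

The second form of $\Psi$ shows that $0<r_-<m_B/m_A<r_+<1$.

**Theorem 4 (The exact ambiguous region).** *For every fixed $\kappa\in(0,1]$, the sets $\mathcal R_H$ are closed intervals satisfying*

$$\mathcal R_1\subseteq\mathcal R_2\subseteq\cdots,\qquad\bigcup_H\mathcal R_H=(r_-,r_+).$$

*Both $\min\mathcal R_H-r_-$ and $r_+-\max\mathcal R_H$ are $\Theta(H^{-1/2})$, with constants depending on the contract and shifts. Thus B is strictly better in every world of every horizon if and only if $r\le r_-$. The same holds for A if and only if $r\ge r_+$. At every intermediate ratio, both strict rankings occur for all sufficiently large $H$.*

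**Proof.** The set $\Omega_H$ is compact and convex, so its continuous image $\mathcal R_H$ is a closed interval. If $rg_A-g_B=0$ in some world, (4) shows that this quantity is nonnegative in one duplication and nonpositive in one. Hence $\mathcal R_H\subseteq\mathcal R_{H+1}$.

Order the policies as base, B, A. For $0<r<1$, take $w=(1-r,-1,r)$, so that $w\cdot J=rg_A-g_B$ and $W=(0,r-1,r)$. Recursion (9) gives $\mu_3=r(u+m_A)$ and

$$\mu_2=\max_{b\in[\ell,u]}\Bigl\{-(1-r)(b+m_B)-\mu_3\frac{b+m_B}{b+m_A}\Bigr\}.$$

The expression in braces is strictly decreasing, so its unique maximizer is $\ell$. Adding $\mu_2+\mu_3$ to the formula for $\mu_1$ yields

$$M_\infty(w)=\max_{b\in[\ell,u]}\frac{m_B}{b+m_B}\Bigl[\mu_2+\mu_3\frac{m_A(b+m_B)}{m_B(b+m_A)}\Bigr]. \tag{12}$$

The bracket is strictly increasing. At $b=u$ it equals $(\ell+m_B)\{r\Psi(u,\ell)-(1-r)\}$, which vanishes when $r=r_-$. At that ratio $M_\infty(w)=0$, and the unique maximizing rates for $(\mu_1,\mu_2,\mu_3)$ are $(u,\ell,u)$.

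For $-w$, the recursion gives $\mu_3=-r(\ell+m_A)$, and the unique maximizer for $\mu_2$ is $u$. The bracket in (12) is now strictly decreasing. At $b=\ell$ it equals $(u+m_B)\{1-r-r\Psi(\ell,u)\}$. Thus $M_\infty(-w)=0$ at $r=r_+$, with unique maximizing rates $(\ell,u,\ell)$.

Theorem 2 gives $\mathcal R_H\subseteq[r_-,r_+]$. The two optimal flows have positive gains and ratios exactly $r_-$ and $r_+$. By (8), compatible worlds approach both ratios within $O(H^{-1/2})$. Appendix A shows that, for large $H$, every world stays at least $cH^{-1/2}$ from both. Nesting then excludes the two endpoints at every horizon. ∎

**Interpretation.** In each optimal flow, the base policy stops at the first breakpoint and B stops at the second. In the valley, B spends all the time it has saved on a hard block, while A crosses that block and reaches an easy one. The peak reverses this situation. A fixed variation bound only rounds off the two jumps, which affects a vanishing fraction of a long task.

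### 5.2 A curvature certificate for slowly varying targets

When $\kappa$ is of order $1/H$, the variation bound remains informative. Put

$$S_t=\sum_{j<t}(1+\kappa)^j,\qquad \varepsilon=S_H/H-1.$$

Thus $1+\varepsilon$ is EnvAudit's constant $G_+$.

**Theorem 5 (Curvature of the training gain).** *Suppose $0<\ell\le b_i\le1-m_A$ and $|b_{i+1}-b_i|\le\kappa$. For every $H$ and $0\le m\le m_A$,*

$$\Bigl|\frac12\frac{d^2}{dm^2}\bigl[(\ell+m)J(m)\bigr]-1\Bigr|\le\varepsilon. \tag{13}$$

*Write $v_a=\ell+m_a$. For $0<r\le m_Bv_A/(m_Av_B)$, set $D=rm_A-m_B$ and $Q=r(m_A-m_B)^2/(v_A-rv_B)$. Then*

$$|rg_A-g_B-D|\le\varepsilon(2Q-D). \tag{14}$$

*In particular,*

$$\Bigl|\frac{g_A}{m_A}-\frac{g_B}{m_B}\Bigr|\le\frac{2\varepsilon(m_A-m_B)}{\ell+m_A+m_B}. \tag{15}$$

*For each $\ell,m_B,m_A$ with $\ell+m_A<1$, the constant $2$ in (15) is the smallest that is valid for all $H$ and $\kappa$.*

**Proof of the curvature bound.** Let $h_t(m)=\mathbb EX_t$ and $O_{t,k}(m)=\sum_{s<t}\mathbb P(X_s\ge k)$. Summing expected increments gives

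$$h_t=t(b_0+m)+\sum_{k=1}^{t-1}(b_k-b_{k-1})O_{t,k},\qquad\sum_{k=1}^{t-1}O_{t,k}=\sum_{s<t}h_s. \tag{16}$$

The chain leaves stage $i$ at most once, so $\mathbb P(X_t>i)=(b_i+m)\sum_{s<t}\mathbb P(X_s=i)$. Apply (3) at horizon $t$, divide by $b_i+m$, and sum over $i\ge k$. The result is $t$ times the expected time that the flow spends beyond its first $k$ blocks:

$$O_{t,k}(m)=t\,\mathbb E\Bigl(1-\sum_{i<k}\frac{L_i}{b_i+m}\Bigr)_+.$$

This is nondecreasing in $m$. Moreover,

$$(\ell+m)O_{t,k}(m)=t\,\mathbb E\Bigl(\ell+m-\sum_{i<k}L_i+\sum_{i<k}L_i\frac{b_i-\ell}{b_i+m}\Bigr)_+$$

is convex in $m$, because $b_i\ge\ell$.

Let $\mathcal D$ be either $f\mapsto f'$ or $f\mapsto\frac12((\ell+m)f)''$. All functions in (16) are polynomials. For both operators, $\mathcal DO_{t,k}\ge0$ and $\mathcal D(b_0+m)=1$. Hence $e_t=\mathcal Dh_t$ satisfies

$$|e_t-t|\le\kappa\sum_k\mathcal DO_{t,k}=\kappa\sum_{s<t}e_s.$$

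Since $S_t=t+\kappa\sum_{s<t}S_s$, induction gives $e_t\le S_t$. Consequently $|e_H-H|\le S_H-H$. This proves (13), and also $|J'-1|\le\varepsilon$.

**Proof of the comparison.** Put $R(m)=(\ell+m)(J(m)-J(0)-m)$. Then $R(0)=0$, $|R'(0)|\le\ell\varepsilon$, and $|R''|\le2\varepsilon$. Taylor's formula gives

$$rg_A-g_B-D=\phi(0)R'(0)+\int_0^{m_A}\phi(y)R''(y)\,dy,$$

where

$$\phi(y)=\frac{r(m_A-y)}{v_A}-\frac{(m_B-y)_+}{v_B}.$$

The restriction on $r$ says that $\phi(0)\le0$. The positive part of $\phi$ is a triangle with height $r(m_A-m_B)/v_A$ and base $(m_A-m_B)v_A/(v_A-rv_B)$. Therefore $2\int\phi_+=Q$. Direct integration also gives $\ell\phi(0)+2\int\phi=D$. It follows that

$$\ell|\phi(0)|+2\int|\phi|=2Q-D,$$

which proves (14).

At $r=m_B/m_A$ we have $D=0$ and $Q=m_B(m_A-m_B)/(\ell+m_A+m_B)$. Division by $m_B$ gives (15). Appendix B.1 proves that its constant is optimal. ∎

**Comparison with the coupling bound.** EnvAudit's equation (15) bounds the same difference of normalized gains by $(G_+-G_-)(m_A-m_B)/m_A$, where $G_-=H^{-1}\sum_{j<H}(1-\kappa)^j$. For small $\kappa H$, the quantity $G_+-G_-$ equals $2\varepsilon$ to first order. Theorem 5 therefore multiplies the leading term by $m_A/(\ell+m_A+m_B)$. This factor tends to zero when the training shifts are small relative to the base rates.

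## 6 WHAT THE CERTIFICATES DECIDE AND WHAT REMAINS OPEN

**The original sources.** EnvAudit's example has $\eta=1/4$. Its finite learner returns shifts within $2^{-28}$ of $(m_A,m_B)=(1/16,1/20)$. A kernel is legal there exactly when

$$\frac{1+i/H}{16}\le b_i\le\frac34+\frac{1+i/H}{16}. \tag{17}$$

Thus all legal rates lie in $[1/16,7/8]$, and every sequence in $[1/8,13/16]$ is legal.

Table 1: Enclosures of $g_B/g_A$, rounded outward with room for the finite-learner error. In the first two rows, EnvAudit's formula is evaluated at $\kappa=1$ and $\kappa=1/4$.

| Target information | EnvAudit, $H=16$ | This paper, every $H$ |
|---|---|---|
| Legality only | $[0.000,\,1.000]$ | $[0.264,\,0.982]$ |
| $b_i\in[1/4,1/2]$, in any order | $[0.102,\,0.993]$ | $[0.670,\,0.888]$ |
| Legality and $\kappa=1/(4H)$ | $[0.759,\,0.835]$ | $[0.783,\,0.815]$ |

The first two rows use (11). In the second, the exact thresholds at the reference shifts are $120/179$ and $198/223$. EnvAudit's two budgets give completion ratios $0.64$ and $1$, so this range alone certifies its budget reversal.

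The third row uses (14) and exactly EnvAudit's information. Appendix B.2 gives legal targets with ratios below $0.788$ and above $0.813$ at all large horizons. No all-horizon certificate can therefore improve either endpoint by $0.005$.

**Counterexamples persist.** EnvAudit's two three-step witnesses have rates in $[7/24,11/24]$, so all their duplications are legal. By (4), the ambiguity at completion ratio $4/5$ and $\kappa=1/12$ persists at every $H\ge3$.

**Limits of the claims.** Monotonicity and the sharpness of (11) concern a contract that is the same at every stage and horizon. The first row of Table 1 relaxes (17), so it is valid but not claimed optimal. We do not determine $\mathcal R_H$ exactly at each finite horizon. For $\kappa=c/H$, Theorem 5 is valid for every $c$, but the comparison (15) is proved sharp only to first order in $c$. All results assume time-independent rates and no loss of progress, and the comparisons use the normalized-progress score.

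## 7 DISCUSSION AND CONCLUSION

Under fixed stagewise information, a longer progress task reproduces every counterexample to a linear certificate that a shorter task provides. The resulting uncertainty has a computable limit. The number of blocks needed to attain that limit is the number of policies being compared. For two sources with a common fallback, three blocks decide the question.

The proof uses the fact that a slower policy later meets the same stages that a faster policy has already crossed. A coupling that tracks only the current gap between policies does not use this fact, while the flow representation retains it exactly. Whether tasks with setbacks admit a comparable reduction remains open.

## AI USE STATEMENT

An AI model developed the results and wrote this paper. The proofs have not been reviewed by a human or checked by a proof assistant.

## REPRODUCIBILITY STATEMENT

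Sections 4 and 5 and the appendices contain the complete proofs. All numbers are evaluations of explicit formulas given here or in EnvAudit. No code or experiment was run.

## A THE FINITE-HORIZON GAP

This appendix completes Theorem 4. Constants depend only on $\ell,u,m_A,m_B$.

Take $r=r_-$ with comparison $w$, or $r=r_+$ with comparison $-w$. In both cases $\sum_k\mu_k=0$. The slacks $s_1$ and $s_2$ are continuous and nonnegative functions of $b$, and they vanish only at opposite ends of $[\ell,u]$. Hence $s_1+s_2\ge c_0>0$ on that interval.

Put $T_k^a=\mathbb P(X_H^a\ge k)$, where $a=1$ is the base and $a=2$ is B. Take expectations in (10), apply (3), and drop the nonnegative third slack. Since $g_A\le1$,

$$|r-r_*|\ge|rg_A-g_B|\ge\frac{c_0}H\sum_{k=1}^H\min\{T_k^1,\;T_k^2-T_k^1\}. \tag{18}$$

We show that $\lfloor\sqrt H\rfloor$ of these terms are bounded below by a positive constant.

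Let $\theta_k$ be the time the base policy needs to reach stage $k$ when allowed to continue indefinitely. It is a sum of $k$ independent geometric variables with parameters in $[\ell,u]$, and $T^1_k=\mathbb P(\theta_k\le H)$. Let $k_0$ be the largest $k$ with $\mathbb E\theta_k\le H$. Then $\ell H-1<k_0\le uH$. Since $u<1$, for large $H$ every integer $k\in(k_0,k_0+\sqrt H]$ is at most $H$ and satisfies

$$H<\mathbb E\theta_k\le H+\sqrt H/\ell,\qquad\operatorname{Var}\theta_k\ge\ell(1-u)H.$$

The Berry–Esseen theorem (Feller, 1971, Section XVI.5) states that, for a sum of independent variables $Y_j$, the distribution function of the standardized sum differs from the standard normal one by at most

$$C\,\frac{\sum_j\mathbb E|Y_j-\mathbb EY_j|^3}{(\sum_j\operatorname{Var}Y_j)^{3/2}},$$

where $C$ is absolute. Here this error is $O(H^{-1/2})$, uniformly over worlds. The point $H$ lies below the mean of $\theta_k$ by a bounded number of standard deviations. Therefore $c_1\le T_k^1\le2/3$ for some $c_1>0$ and all large $H$.

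Under B, the time to reach the same stage has mean at most $\frac u{u+m_B}(H+\sqrt H/\ell)$ and variance at most $H/\ell^2$. Chebyshev's inequality gives $T_k^2\ge5/6$ for large $H$. Each selected term of (18) is thus at least $\min\{c_1,1/6\}$, and $|r-r_*|\ge cH^{-1/2}$. ∎

## B SHARPNESS UNDER SLOW VARIATION

### B.1 The constant in Theorem 5

Put $\Sigma=\ell+m_A+m_B$ and $y=v_Av_B/\Sigma$. Then $\ell<y<v_B$, and $v_a-y=v_am_a/\Sigma$ for $a\in\{A,B\}$. For $0<c\le1-\ell-m_A$, choose

$$b_i=\ell+c\,|i/H-y|,\qquad\kappa=c/H.$$

Under shift $m$, write $v=\ell+m$. Every forward rate lies in $[v,v+c]$, and the martingale part of $X_t$ has variance at most $t/4$. Hence $\mathbb E|X_t-vt|\le ct+\sqrt t/2$. Summing expected increments gives

$$J(m)=v+c\int_0^1|vs-y|\,ds+O(c^2+cH^{-1/2}).$$

The integral equals $y-v/2+(v-y)_+^2/v$. Since $v_Am_A-v_Bm_B=(m_A-m_B)\Sigma$, it follows that

$$\frac{g_A}{m_A}-\frac{g_B}{m_B}=c\,\frac{m_A-m_B}{\Sigma}+O(c^2+cH^{-1/2}).$$

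Also $2\varepsilon\le2\{(e^c-1)/c-1\}=c+O(c^2)$. Let $H\to\infty$ and then $c\to0$. The ratio of the two sides of (15) tends to one. ∎

### B.2 Numbers for the original example

Here $\ell=1/16$ and $\varepsilon\le4(e^{1/4}-1)-1<0.1362$ for every $H$. Measure rates, positions, and gains in units of $1/16$. Then

$$D=r-0.8,\qquad Q=\frac{0.04\,r}{2-1.8r},$$

and (14) applies for $r\le8/9$.

At $r=0.783$, we have $D=-0.017$ and $\varepsilon(2Q-D)<0.01677$, so B is strictly better. At $r=0.815$, we have $D=0.015$ and $\varepsilon(2Q-D)<0.01463$, so A is strictly better. Both margins exceed $10^{-5}$ in the original units. Since $|J'|<2$, the finite-learner error changes neither sign.

For the witnesses, use the following rate profiles on $[0,16]$:

$$F_{\rm v}(z)=1.1+\frac{|z-1.6|}4,\qquad F_{\rm p}(z)=\max\Bigl\{1.375-\frac{|z-1.5|}4,\;1+\frac z{16}\Bigr\}.$$

The rates $b_i=F(16i/H)/16$ satisfy (17) and the variation bound $1/(4H)$. The partial sums of the $L_i$ are uniform order statistics, so their maximum deviation from the grid $i/H$ tends to zero in probability. By (1), (3), and bounded convergence, $16J$ converges to the time-one value of $\dot z=F(z)+m$ with $z(0)=0$, for $m\in\{0,0.8,1\}$.

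Suppose the initial speed is $v$, and the profile has slope $s$ before its vertex $y$ and slope $-s$ afterward. If the vertex is not reached, the endpoint is $v(e^s-1)/s$. Otherwise it is

$$y+\frac{v+sy}{s}\Bigl(1-e^{-s}\,\frac{v+sy}{v}\Bigr).$$

This gives the following limits.

| Profile | Base | B | A | $g_B/g_A$ |
|---|---|---|---|---|
| Valley | 1.32720 | 2.06145 | 2.26008 | 0.7871 |
| Peak | 1.13610 | 2.01286 | 2.21415 | 0.8133 |

The second branch of $F_{\rm p}$ takes over at $z=2.4$, beyond all three endpoints. Thus, for all sufficiently large $H$, one legal target has $r_*<0.788$ and another has $r_*>0.813$. The finite-learner error is far smaller than either margin.
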